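# Closing-Only $(k,z)$-Clustering on Incremental Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

As edges are inserted into a graph, fewer centers are needed to achieve a given clustering cost. Cruciani, Forster, and Skarlatos maintain a bicriteria solution on such a graph by only ever *opening* centers. We study the opposite regime, in which the number of centers must go down and a closed center can never be reopened.

We determine the price of this restriction, including its leading constant. Measure the cost as the $\ell_z$-norm of the distances to the centers, and let $\zeta=\min\{z,\log_2 n\}$. With $(1+\epsilon)k$ centers in expectation, the optimal competitive ratio is $(2\pm o(1))\log_2\zeta$ as $\zeta$ grows. It is constant for $k$-median and $k$-means, and it is $(2\pm o(1))\log_2\log_2 n$ for $k$-center. The algorithm runs in near-linear total time.

For $k$-center, the ratio $\Theta(\log\log n)$ can also be attained without ever exceeding $k$ centers. Deterministic algorithms have ratio $\Omega(\log n/\log\log n)$ for every $z$, even with $k\operatorname{polylog} n$ centers.

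## 1 Introduction

In the $(k,z)$-clustering problem on a graph, one selects $k$ vertices as centers so as to minimize the $\ell_z$-norm of the distances from the vertices to their nearest centers. The cases $z=1,2,\infty$ are $k$-median, $k$-means, and $k$-center.

**Incremental graphs.** Cruciani, Forster, Goranci, Nazari, and Skarlatos [CFG+24] studied $k$-center under edge updates. Cruciani, Forster, and Skarlatos [CFS26] then gave a constant-factor approximation for constant $z$ under edge insertions. Their central object is a set of $k\operatorname{polylog} n$ centers from which nothing is ever removed. In their setting $k$ is fixed, the optimal cost falls, and the algorithm opens centers to keep up.

New edges can also be used to keep the cost fixed and lower $k$. A region that builds roads can offer the same service with fewer depots. Closing a depot is hard to undo, however, and it is not known which roads will be built next.

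**Nested solutions.** On a fixed graph, irreversibility costs only a constant factor. Gonzalez [Gon85] for $k$-center, and Mettu and Plaxton [MP03] for $k$-median, order the points so that every prefix is a constant-factor approximation. On graphs, such orders can now be found in near-linear time [FNRS26]. One can then close centers in reverse order. An edge insertion may invalidate the order, and by then the vertices that a new order needs may be closed.

The standard remedy is to keep the open center nearest to each center of a good solution, as in streaming clustering [GMMO00] and in the analysis of reverse greedy [CKY06]. The errors of these projections add up, which gives ratio $O(\log n)$ with $O(k)$ centers.

**Changing instances.** Consistent clustering [LV17, FS25, BCF25, Fan26] limits the number of center changes under point updates, but it allows reopening. Facility location in evolving metrics [EMS14, ANS15] lets distances change, but the whole sequence is known in advance. Online facility location [Mey01] makes openings irreversible in a fixed metric. To our knowledge, the following question has not been studied.

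> How well can a graph undergoing edge insertions be clustered if centers may be closed but never reopened?

### 1.1 Our Contributions

All vertices start as centers. At time $t$, an oblivious adversary inserts edges and announces a number of centers $k_t$ and a target cost $R_t$ that $k_t$ centers can achieve. The numbers $k_t$ never increase and the targets $R_t$ never decrease. An algorithm is *$(\alpha,\beta)$-competitive* if at every time it has at most $\beta k_t$ centers and cost at most $\alpha R_t$, both in expectation.

Logarithms are to base 2, and $\zeta:=\min\{z,\log n\}$.

**Theorem 1.1.** *For every $z\in[1,\infty]$ and every constant $\epsilon\in(0,1]$, there is a randomized $(\alpha,1+\epsilon)$-competitive closing-only algorithm with*
$$\alpha=2\log\zeta+O_\epsilon\big(\sqrt{\log 2\zeta}\,\big).$$
*Apart from reading the input, its expected total time over $m$ edges is $\tilde O(m+n)$.*

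**Theorem 1.2.** *Let $\beta\ge1$, and let $\zeta$ be at least a suitable absolute constant. Every $(\alpha,\beta)$-competitive closing-only algorithm has*
$$\alpha\ \ge\ 2\log\frac{\zeta}{\log 2\beta}-4\log\log\zeta-14 .$$
*This holds on unweighted graphs with a fixed target, regardless of running time.*

The two proofs determine the whole trade-off between cost and extra centers.

**Corollary 1.3.** *For $2\le\beta\le 2^\zeta$, the optimal ratio is $2\log(\zeta/\log\beta)\pm O(\sqrt{\log2\zeta})$.*

In particular, a constant ratio for $k$-center requires $\beta=n^{\Omega(1)}$. We next consider a hard limit on the number of centers.

**Theorem 1.4.** *Suppose that the number of centers must never exceed $k_t$.*

1. *For $k$-center, a polynomial-time closing-only algorithm has ratio $O(\log\log n)$. By Theorem 1.2, this is optimal up to a constant factor.*
2. *For finite $z$, the ratio is $\Omega(\log^{1/z}n)$, even if the input is known in advance.*

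Thus the extra centers in Theorem 1.1 are necessary for $k$-median and $k$-means. The optimal ratio under the hard limit for finite $z$ remains open. Randomization is necessary as well.

**Theorem 1.5.** *For every $z$ and $1\le\beta\le\sqrt n$, deterministic closing-only algorithms have ratio $\Omega(\log n/\log(\beta\log n))$. For $\beta\ge2$, the ratio $2\log n/\log\beta$ is achievable deterministically.*

**Comparison with earlier techniques.** Our first stage uses random priorities in the spirit of [Mey01, ANS15, CGJ+24]. Sampling in $\log\log n$ rounds comes from distributed ruling sets [GV07]. The recurrence $N\mapsto2\sqrt N$, and the idea that a losing process adopts the value of a winning one, appear in the sifting protocols of Alistarh and Aspnes [AA11, Asp12]. Our contribution on the algorithmic side is a form of sifting in which all rounds run concurrently on a changing graph and no round ever needs a vertex back.

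### 1.2 Structure of the Paper

Section 2 explains the ideas and Section 3 defines the problem. Section 4 proves Theorem 1.1. Section 5 contains the lower bounds and completes Corollary 1.3 and Theorem 1.5. Section 6 gives the algorithm for Theorem 1.4.

## 2 Technical Overview

### 2.1 Thinning a Shrinking Set

Consider $k$-center with target radius 1, and suppose that a shrinking set $D$ of size $Nk$ already covers the graph. Declare each vertex a winner with probability $p$, once and for all. A member of $D$ that has a winner of $D$ within distance 2 takes that winner as its *server*.

The difficulty is that this winner may later leave $D$. In that case we let its clients keep it until another winner of $D$ comes near them. The set of servers is then no longer contained in $D$, but it never gains a vertex.

Old servers are needed only by clients whose optimal cluster has no winner in $D$. In expectation there are at most $1/p$ such clients per cluster. Hence there are at most $pNk+k/p$ servers in expectation, which is $2\sqrt N\,k$ for $p=1/\sqrt N$. Stacking $\log\log n$ copies of this procedure gives $O(k)$ centers and radius about $2\log\log n$.

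For finite $z$, we give each vertex a random tolerance that says how far it may travel. A first stage then leaves only $2^{O(z)}k$ candidates, so about $\log z$ copies suffice.

### 2.2 Why the Loss Is Unavoidable

The adversary builds a block in which one hidden vertex has a nearby center only with a small probability $a$. It then glues $M$ such blocks together, so that few centers suffice for all of them. A random block retains a center of its own with probability about $1/M$. The probability that some block supplies a center near its hidden vertex is at most $Ma$. For $M=1/\sqrt a$ both are about $\sqrt a$, which mirrors the recurrence of the algorithm.

### 2.3 Meeting the Limit Exactly

For $k$-center, a component of small diameter needs only one center. In components of large diameter, enlarging the radius by a constant factor saves a constant fraction of the centers. We spend these savings on a random reserve of open vertices. The reserve repeatedly resets the error of a union-by-rank process.

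## 3 Preliminaries

Graphs are undirected, have positive edge weights, and share a vertex set $V$ of size $n\ge2$. Parallel edges are allowed. For a graph $G_t$ with distances $\operatorname{dist}_t$, let
$$\operatorname{cost}_t(C):=\big\|(\operatorname{dist}_t(v,C))_{v\in V}\big\|_z .$$
For finite $z$, this is the $z$-th root of the objective in [CFS26].

**Definition 3.1 (closing-only clustering).** The input is a sequence $(G_t,k_t,R_t)_{t\ge1}$, fixed in advance and revealed online. It satisfies $G_t\subseteq G_{t+1}$, $\ n\ge k_t\ge k_{t+1}\ge1$, and $0<R_t\le R_{t+1}$. At every time $t$, some set of at most $k_t$ vertices has cost at most $R_t$.

The algorithm outputs sets $V=C_0\supseteq C_1\supseteq\cdots$. It is $(\alpha,\beta)$-competitive if, for all inputs and all $t$,
$$\mathbb E|C_t|\le\beta k_t\qquad\text{and}\qquad\mathbb E[\operatorname{cost}_t(C_t)]\le\alpha R_t .$$

One may fix the target and let $k_t$ be the least number of centers that meets it. One may instead let $R_t$ be the largest optimal cost seen so far. Without insertions, the latter is the problem of [Gon85, MP03] read backwards.

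A falling target would make openings unavoidable. For example, let $k=2$, take a star with very long edges, and then add short edges from its center to all leaves but a random one.

The loss in Theorem 1.2 comes entirely from not knowing the future. An offline algorithm can start a new epoch whenever $k_t$ has halved, and keep the optimal solutions at the starts of the current and all later epochs. This is $(1,4)$-competitive.

## 4 Closing-Only Bicriteria Approximation

### 4.1 The Thinning Procedure

The procedure receives sets $V=D_0\supseteq D_1\supseteq\cdots$ and a growing set of directed *arcs* on $V$. Each vertex $v$ has a fixed *label* $\ell(v)$ from a totally ordered set.

**State of the procedure.** Each $v\in D_t$ stores a *server* $\sigma(v)\in V$. Initially $\sigma(v)=v$.

> **Algorithm 1: Thinning at time $t$**
>
> 1. Scan the vertices $v\in D_t$ in order of increasing label.
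>    - If there is an arc $v\to w$ with $w\in D_t$ and $\ell(w)<\ell(v)$, set $\sigma(v)\gets\sigma(w)$ for one such $w$.
>    - Otherwise call $v$ a *head*, and leave $\sigma(v)$ unchanged.
> 2. Output $D'_t:=\sigma(D_t)$.

**Lemma 4.1.** *At every time $t$:*

1. *$D'_t\subseteq D'_{t-1}$, and $|D'_t|$ is at most the number of heads.*
2. *Each $v\in D_t$ reaches $\sigma(v)$ by a possibly empty path of arcs along which the labels strictly decrease.*

*Proof.* By induction along the scan, every vertex of $D_t$ ends up with the server of a head. A head belongs to $D_{t-1}$ and keeps its old server. This proves the first claim.

The second claim holds initially. When $v$ copies the server of $w$, prepend the arc $v\to w$ to the path of $w$. Arcs are never removed, so all paths remain valid. ∎

### 4.2 The Algorithm

Set
$$J:=\lceil\log(\zeta+1)\rceil,\qquad \eta:=J^{-1/2},\qquad N_j:=4\cdot2^{(\zeta+1)/2^j},\qquad L:=\lceil\log_{1+\epsilon}(1/\epsilon)\rceil .$$
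Then $N_0=8\cdot 2^\zeta$, $\ N_j=2\sqrt{N_{j-1}}$, and $N_J\le8$.

**Tolerances and arcs.** Each vertex draws an independent uniform priority $\pi_v\in(0,1]$. Its *tolerance* $\rho_v$ is $\pi_v^{1/z}$ rounded up to a power of $1+\eta$. Let
$$\lambda_t:=2R_t(\epsilon k_t)^{-1/z}.$$
For $z=\infty$, this means $\rho_v=1$ and $\lambda_t=2R_t$. At time $t$ there is an arc $v\to w$ if
$$\rho_w\le\rho_v\qquad\text{and}\qquad\operatorname{dist}_t(v,w)\le\lambda_t\rho_v .$$
Distances never increase and $\lambda_t$ never decreases, so arcs are never lost.

> **Algorithm 2: Closing-only bicriteria approximation**
>
> Run the following copies of Algorithm 1 in order. Each has its own servers. All random choices are independent and are made once, at the start.
>
> - **Stage 0.** The input is $V$, the label of $v$ is $\rho_v$, and the output is $D^0$.
> - **Stage $j=1,\dots,J$.** The input is $D^{j-1}$ and the output is $D^j$. Each label is $0$ with probability $p_j:=N_{j-1}^{-1/2}$, and is $1$ otherwise.
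> - **Final stage.** The input is $D^J$ and the output is $C$. Each $v$ draws a uniform $u_v\in(0,1]$. Let $i_v\in\{0,\dots,L\}$ be least with $u_v\le\epsilon(1+\epsilon)^{i_v}$. The label of $v$ is $(\rho_v,i_v)$, ordered lexicographically.

By Lemma 4.1, every stage outputs a shrinking set, so the algorithm is closing-only. The open centers are the vertices of $C$. The sets $D^j$ serve only as bookkeeping.

### 4.3 Analysis of the Algorithm

Fix a time and drop the subscript $t$. Fix a set $C^*$ with $|C^*|\le k$ and $\operatorname{cost}(C^*)\le R$, and partition $V$ into its nearest-center clusters.

#### 4.3.1 Size of the Solution

A *cell* is a set in which $v\to w$ is an arc whenever $\rho_w\le\rho_v$.

**Lemma 4.2.** *The priorities determine a partition of $V$ into $\chi$ cells with $\mathbb E\chi\le(1+\epsilon)k$. Moreover, $\mathbb E|D^0|\le N_0k$.*

*Proof.* For $z=\infty$, the clusters are cells and $|D^0|\le n=2^\zeta$. Now let $z$ be finite, and put
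$$q_v:=\big(2\operatorname{dist}(v,C^*)/\lambda\big)^z,\qquad\text{so that}\qquad\sum_vq_v\le\epsilon k .$$
Call $v$ *regular* if $\pi_v\ge q_v$. A regular vertex is within $\lambda\rho_v/2$ of its center, so the regular vertices of a cluster form a cell. Make every other vertex a singleton cell. There are at most $\epsilon k$ of these in expectation, which proves the first claim.

Let $b:=(1+\eta)^z\le2^z$. Fix a cluster $X$, and let $Q:=\sum_{v\in X}q_v$. For $v\in X$, let $\mu_v$ be the least priority of a regular vertex in $X\setminus\{v\}$, or $1$ if there is none. A priority of at most $\pi_v/b$ gives a strictly smaller tolerance than that of $v$. Hence $v$ is a regular head in Stage 0 only if $\pi_v\le b\mu_v$. Since $\mu_v$ is independent of $\pi_v$, this has probability at most $b\,\mathbb E\mu_v$.

Let $a:=2Q/|X|$, and let $h$ be the number of vertices $w\in X\setminus\{v\}$ with $q_w\le a$. Markov's inequality gives $h+1\ge|X|/2$. Each of these vertices is regular if its priority exceeds $a$. Thus $\Pr[\mu_v>a+s]\le(1-s)^h$ for $s\in[0,1]$, and
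$$\mathbb E\mu_v\le a+\frac1{h+1}\le\frac{2(Q+1)}{|X|}.$$
Summing over all vertices and adding the irregular ones gives
$$\mathbb E|D^0|\le2b(\epsilon k+k)+\epsilon k\le5\cdot2^zk.$$
Together with $|D^0|\le n$, this proves the second claim. ∎

**Lemma 4.3.** *For $0\le j\le J$, we have $\mathbb E|D^j|\le N_j(1+\epsilon)k$.*

*Proof.* Lemma 4.2 covers $j=0$. For $j\ge1$, condition on the priorities and on all earlier stages. This fixes $D^{j-1}$ and the cells.

In expectation, $p_j|D^{j-1}|$ input vertices have label 0. Within each cell, list the input vertices by non-decreasing tolerance. A vertex with label 1 can be a head only if no vertex with label 0 precedes it. The expected number of such vertices is at most $1/p_j$ per cell. By Lemma 4.1 and induction,
$$\mathbb E|D^j|\le p_j\,\mathbb E|D^{j-1}|+\frac{\mathbb E\chi}{p_j}\le2\sqrt{N_{j-1}}\,(1+\epsilon)k=N_j(1+\epsilon)k .\qquad∎$$

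**Lemma 4.4.** *We have $\mathbb E|C|\le(1+9\epsilon)(1+\epsilon)k$.*

*Proof.* Condition on everything before the final stage. In expectation, $\epsilon|D^J|$ input vertices have $i_v=0$.

Within a cell, only the input vertices of least tolerance can be heads. Suppose that there are $h\ge1$ of them. If one of them is a head $v$ with $i_v\ge1$, then each of the others has $u_w>u_v/(1+\epsilon)$. For a given $v$, this has probability at most
$$\int_0^1\Big(1-\frac u{1+\epsilon}\Big)^{h-1}du\le\frac{1+\epsilon}h .$$
Therefore $\mathbb E|C|\le\epsilon\,\mathbb E|D^J|+(1+\epsilon)\mathbb E\chi$. Now apply Lemmas 4.2 and 4.3 with $N_J\le8$. ∎

#### 4.3.2 Upper Bound on the Cost

Let $\alpha_0:=J+(L+2)(1+1/\eta)$.

**Lemma 4.5.** *For every outcome and every vertex $v$, we have $\operatorname{dist}(v,C)\le\alpha_0\lambda\rho_v$.*

*Proof.* Starting at $v$, concatenate the paths of Lemma 4.1 through all stages. The resulting path ends in $C$, and tolerances never increase along it.

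In Stage 0, the tolerance drops by a factor of at least $1+\eta$ on every arc. This part has length at most $(1+1/\eta)\lambda\rho_v$. Each of the next $J$ stages contributes at most one arc, of length at most $\lambda\rho_v$. In the final stage, at most $L+1$ arcs leave vertices of any given tolerance. That part has length at most $(L+1)(1+1/\eta)\lambda\rho_v$. ∎

**Lemma 4.6.** *We have $\mathbb E[\operatorname{cost}(C)]\le\big(2+2(1+\eta)\epsilon^{-1/z}\alpha_0\big)R$. For finite $z$, the same bound holds for $(\mathbb E[\operatorname{cost}(C)^z])^{1/z}$.*

*Proof.* For $z=\infty$, this follows from Lemma 4.5. Otherwise, let $f_X$ be the vertex of least priority in a cluster $X$. It is uniform in $X$, and its expected priority is $1/(|X|+1)$. Using $(x+y)^z\le2^{z-1}(x^z+y^z)$, we get
$$\mathbb E\sum_{v\in X}\operatorname{dist}(v,f_X)^z\le2^z\sum_{v\in X}\operatorname{dist}(v,C^*)^z,\qquad \mathbb E\big[|X|\,\rho_{f_X}^z\big]\le(1+\eta)^z .$$
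By Lemma 4.5, each $v\in X$ has $\operatorname{dist}(v,C)\le\operatorname{dist}(v,f_X)+\alpha_0\lambda\rho_{f_X}$. Minkowski's inequality, applied jointly over vertices and outcomes, gives
$$(\mathbb E[\operatorname{cost}(C)^z])^{1/z}\le2R+\alpha_0\lambda(1+\eta)k^{1/z}.$$
Substitute the value of $\lambda$ and apply Jensen's inequality. ∎

#### 4.3.3 Update Time and Proof of Theorem 1.1

We have $\epsilon^{-1/z}\le1+1/(\epsilon z)$ and $J\le2z$. Hence the ratio in Lemma 4.6 is $2J+O_\epsilon(\sqrt J)$.

Run Algorithm 2 at time 1, and afterwards only when $k_t$ has dropped by a factor of $1+\epsilon$ since the last run. These times do not depend on the random choices, so the analysis applies to them. Between runs the cost cannot rise, and the size bound weakens by a factor of at most $1+\epsilon$. Thus
$$\mathbb E|C_t|\le(1+9\epsilon)(1+\epsilon)^2k_t\le(1+39\epsilon)k_t,$$
and we rescale $\epsilon$.

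There are $O_\epsilon(\log n)$ runs. Within a stage, the set of input vertices $w$ with $\rho_w\le\rho_v$ and $\ell(w)<\ell(v)$ depends only on the pair $(\rho_v,\ell(v))$. One multi-source Dijkstra computation per pair therefore implements the stage.

For finite $z$, the expected number of distinct tolerances is $O(1+\log n/(z\eta))=O(\log n)$. For $z=\infty$ there is only one. So the algorithm performs $O_\epsilon(J\log^2n)$ Dijkstra computations in expectation, and these dominate its running time. ∎

## 5 Lower Bounds

### 5.1 Randomized Algorithms

We give a distribution over inputs in which $k_t$ and $R_t$ are not random. The guarantees of an $(\alpha,\beta)$-competitive algorithm then also hold in expectation over this distribution. Set
$$x:=\lceil\beta\zeta^4\rceil,\qquad I:=\Big\lfloor\log\frac{\zeta}{4\log\zeta\,\log x}\Big\rfloor,\qquad T:=2I .$$
Since $\log x\le5\log(2\beta)\log\zeta$, the bound in Theorem 1.2 is at most $T-3$. It suffices to prove $\alpha\ge T-3$, and we may assume $I\ge1$.

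For $0\le i<T$, let
$$M_i:=x^{2^{I-1-\lfloor i/2\rfloor}}.$$
This sequence is non-increasing, $M_{T-1}=x$, and $M_{i-2}=M_i^2$ for $i\ge2$.

**Blocks.** A block of order 0 is a vertex. A block of order $j+1$ is a union of $M_j+1$ blocks of order $j$, called its children. The size $n_0$ of a block of order $T$ satisfies
$$2n_0\le2\prod_{i<T}M_i^2\le x^{2^{I+2}}\le2^{\zeta/\log\zeta}\le n. \tag{1}$$
Form $g:=\lfloor n/n_0\rfloor\ge n/(2n_0)$ blocks of order $T$, and let $g_j$ be the total number of blocks of order $j$. The remaining vertices form a separate star. All edges have weight 1, and the target is always $n^{1/z}$.

**Rounds.** Each vertex in a block has a *height*, initially 0. After round $j$, the heights in each block of order $j$ will take exactly the values $0,\dots,2j$. In round $j+1$, for $0\le j<T$, the adversary does the following in every block of order $j+1$.

1. It chooses a uniformly random child as the *hub*. For each height, it picks a hub vertex of that height and joins it to all other vertices of that height in the block.
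2. It chooses a uniformly random child other than the hub as the *low* child.
3. It raises the heights by 0 in the low child, by 1 in the hub, and by 2 in the other children.

Steps 2 and 3 insert no edges, so the algorithm does not see them in this round. The picked vertices dominate the block. The adversary may therefore announce
$$k_{j+1}:=(2j+1)g_{j+1}+1\le2Tg_{j+1}.$$
These numbers are non-increasing because every block has at least three children.

**Observation 5.1.** *After each round, the heights of adjacent vertices in a block differ by at most 1.*

*Proof.* An old edge lies inside one child, so both its endpoints are raised equally. A new edge joins two vertices of equal old height, and one of them is raised by exactly 1. ∎

Let $A_j(i)$ be the expected number of vertices of $C_j$ that have height at most $i$ after round $j$, divided by $g_j$. Thus $A_j(i)=0$ for $i<0$. Put $\gamma:=2\beta T$.

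**Lemma 5.2.** *For $0\le i<j\le T$, we have $A_j(i)\le3^j\gamma/M_i$.*

*Proof.* We first show that
$$A_{j+1}(i)\le\min\{A_j(i),\ \gamma/M_j\}+A_j(i-1)+M_jA_j(i-2). \tag{2}$$
The hub and the low child form a uniformly random ordered pair of children. This pair is independent of $C_j$ and of the old heights. Since $C_{j+1}\subseteq C_j$, the low children, the hubs, and the other children contribute at most $A_j(i)$, $A_j(i-1)$, and $M_jA_j(i-2)$, respectively.

Moreover, given the hubs and $C_{j+1}$, each low child is still uniform among $M_j$ children. As $\mathbb E|C_{j+1}|\le\gamma g_{j+1}$, the low children also contribute at most $\gamma/M_j$. This proves (2).

We now use induction on $j$; the case $j=0$ is vacuous. Let $i\le j$. Each of the three terms in (2) is at most $3^j\gamma/M_i$:

- For the first term, use the induction hypothesis if $i<j$, and the bound $\gamma/M_j$ if $i=j$.
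- The second term is zero if $i=0$. Otherwise use the hypothesis and $M_{i-1}\ge M_i$.
- The third term is zero if $i\le1$. Otherwise use the hypothesis and $M_j/M_{i-2}\le1/M_i$. ∎

*Proof of Theorem 1.2.* Since $T\le2\log\zeta$, we have $2T^23^T\le\zeta^4$ for large $\zeta$. Lemma 5.2 then gives $A_T(T-1)\le3^T\gamma/x\le1/T$.

Let $F$ be the fraction of blocks of order $T$ that have no center of height less than $T$. Then $\mathbb EF\ge1-1/T$. By Observation 5.1, a vertex of height 0 in such a block is at distance at least $T$ from $C_T$. Hence $\operatorname{cost}_T(C_T)\ge TFg^{1/z}$. By (1) and $z\ge\zeta$,
$$\alpha\ge(T-1)(2n_0)^{-1/z}\ge(T-1)\Big(1-\frac1{\log\zeta}\Big)\ge T-3 .\qquad∎$$

*Proof of Corollary 1.3.* The lower bound follows from Theorem 1.2. For $\beta<16$, the upper bound follows from Theorem 1.1.

For $\beta\ge16$, run Algorithm 2 at every time with $\epsilon=1$, and output $D^j$ for
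$$j:=\Big\lceil\log\frac{\zeta+1}{\log(\beta/8)}\Big\rceil\le J .$$
Lemma 4.3 gives $\mathbb E|D^j|\le\beta k$. The proofs of Lemmas 4.5 and 4.6 apply with $\alpha_0=j+1+1/\eta$. The ratio is $2j+O(\sqrt J)$, and $j=\log(\zeta/\log\beta)+O(1)$. ∎

### 5.2 Deterministic Algorithms

*Proof of Theorem 1.5.* Let $n$ be large, $M:=\lceil4\beta\log^2n\rceil$, and $T:=\lfloor\log_Mn\rfloor$. Use blocks as above, now with $M$ children each and with the same target. At least $n/2$ vertices lie in blocks. After round $j$, all heights will be at most $j$, and every center in a block will have height exactly $j$.

In round $j+1$, turn each height class of each block of order $j+1$ into a clique. Announce $k_{j+1}:=(j+1)g_{j+1}+1\le2Tg_{j+1}$. After the algorithm responds, raise the heights by 1 in exactly those children that still contain a center. This preserves the invariant, and adjacent heights still differ by at most 1. Since the algorithm is deterministic, this input can be fixed in advance.

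Each round raises at most a fraction $2\beta T/M$ of the vertices in blocks. Since $2\beta T^2/M\le1/2$, at least $n/4$ vertices finish with height 0. They are at distance at least $T$ from every center, so the ratio is at least $T/4$.

The upper bound is the standard projection argument [GMMO00, CKY06]. Whenever $|C|>\beta k_t$, take an optimal solution $C^*$ and keep only the member of $C$ nearest to each of its centers. The new set $C'$ satisfies
$$\operatorname{dist}(v,C')\le\operatorname{dist}(v,C)+2\operatorname{dist}(v,C^*),$$
so the cost rises by at most $2R_t$. Each projection shrinks $C$ by a factor greater than $\beta$. Hence there are at most $\log n/\log\beta$ projections. ∎

### 5.3 A Hard Limit for Finite $z$

*Proof of Theorem 1.4(2).* Let $T:=\lfloor\log_4(n/4)\rfloor$. At time $t\le T$, insert $4^t$ disjoint edges of weight $4^{-t/z}$ on previously isolated vertices. Announce $k_t:=n-4^t$ and $R_t:=1$. This target is met by omitting one endpoint of each new edge.

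A solution of finite cost omits no isolated vertex and at most one endpoint per edge. There are fewer than $4^t/3$ older edges, so it omits an endpoint of at least $\frac23\cdot4^t$ new edges. These vertices stay closed and receive no further edges. Hence, unless some cost is infinite, $\operatorname{cost}_T(C_T)^z\ge2T/3$. ∎

## 6 From Bicriteria Approximation to $k$-Center

We now prove Theorem 1.4(1). Let $H$ be the unweighted graph that joins $u$ and $v$ when $\operatorname{dist}_t(u,v)\le R_t$. It only gains edges, and it has a dominating set of size at most $k_t$. We insert its edges one at a time into the empty graph, in at most $n^2$ *steps*. All distances below are in $H$.

It suffices to keep the number of centers at most the domination number of $H$, with expected radius $O(\log\log n)$ after each step. We assume that $n$ is large. For bounded $n$, the keepers and the backup defined below suffice.

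### 6.1 Narrow and Wide Components

A component is *narrow* if its diameter is at most 100, and *wide* otherwise. After each step, choose deterministically a maximal set of vertices in wide components with pairwise distances at least 3. Let $\kappa$ be its size, and let $K:=104$.

**Lemma 6.1.**

1. *The domination number is at least $\kappa$ plus the number of narrow components.*
2. *The wide components can be partitioned into $\kappa$ cells with pairwise distances at most 4 inside each cell.*
3. *A set of vertices in wide components with pairwise distances greater than $K$ has size at most $\kappa/11$. In particular, $\kappa=0$ or $\kappa\ge11$.*

*Proof.* No vertex dominates two chosen vertices, and every narrow component needs a vertex of its own. This proves the first claim. For the second, assign each vertex to a chosen vertex within distance 2.

For the third, each member of the set starts a shortest path of length 50. Take the vertices at positions $0,5,\dots,50$ on each path. All these vertices have pairwise distances greater than 4, so they lie in distinct cells. ∎

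### 6.2 The Algorithm

We use *union by rank* twice. Each element starts as a singleton group of rank 0 and is its root. Two groups merge when their roots are within distance $K$. The root of larger rank survives, and in a tie the rank increases by 1. A group of rank $r$ has at least $2^r$ members, all within distance $Kr$ of its root.

Set
$$\Lambda:=30\ln n,\qquad N:=32\Lambda,\qquad p:=\frac1{9N\log n},\qquad r^*:=\lceil\log(\Lambda/p)\rceil=O(\log\log n).$$
After each step, the algorithm updates the following structures in order. All unspecified choices are made deterministically.

**Keepers and clients.** Each narrow component has one open *keeper*. When a narrow component becomes part of a wide one, its keeper becomes a new *client*. When a new narrow component arises, we choose its keeper among the old keepers and backup roots in it, and delete its clients from all structures.

A vertex that becomes a client again counts as a new client. At most $2n$ clients are created, since each merge of components creates at most two. Every vertex is within distance 100 of a keeper or a current client.

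**Backup.** Run union by rank on all clients and keep the roots open. This guarantees radius $O(\log n)$ in every outcome. The keepers, clients, and backup use no randomness.

**Candidates.** Pass the clients through $\lceil\log\log n\rceil$ copies of Algorithm 1, with arcs between clients at distance at most 4. Let $N'_j:=16\Lambda n^{2^{-j}}$. In copy $j\ge1$, a client has label 0 with probability $p'_j:=\sqrt{\Lambda/N'_{j-1}}$, and label 1 otherwise. A new client gets fresh labels and starts as its own server.

Call the final output $D$. By the proof of Lemma 4.1, a client can enter $D$ only in the step of its creation. Every client is within distance $4\lceil\log\log n\rceil$ of $D$. If ever $|D|>N\kappa$, the algorithm permanently abandons the two structures below.

**Reserve.** Each client is *marked* independently with probability $p$. The reserve consists of the marked members of $D$ that have never been evicted, and they are kept open. While it has more than $\lfloor\kappa/2\rfloor$ members, evict the most recently created one.

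**Groups.** Each client that enters $D$ starts a singleton group in a second union-by-rank structure. Members stay in their group when they leave $D$. A group of rank $r^*$ is *complete* and takes part in no more merges.

A complete group is *dissolved* when fewer than $2^{r^*-1}$ of its members are in $D$. Those members become singletons, and the others are discarded. We apply merges and dissolutions until none is possible. This terminates because each dissolution discards a member for good.

Each group has one open center, chosen as follows.

- A singleton that is a new client or a reserve member is its own center. We call it *anchored*.
- Any other singleton inherits the center of the group that was just dissolved.
- A merged group is anchored if one of its parts is, and it then takes the center of an anchored part. Otherwise it takes the center of the part that supplies its root.

At the end of the step, close every vertex that is not a keeper, a backup root, a reserve member, or a group center. Each rule selects a vertex that is already open, so the algorithm is closing-only. Servers, groups, and group centers never cross components, so deleting the clients of one component does not affect the others. All operations take polynomial time.

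### 6.3 Analysis of the Algorithm

**Lemma 6.2.** *In every outcome, the number of centers is at most the domination number of $H$.*

*Proof.* By Lemma 6.1, there are at most $\kappa/11$ backup roots and at most $\kappa/11$ incomplete groups. There are at most $N\kappa/2^{r^*-1}\le\kappa/11$ complete groups. The reserve has at most $\kappa/2$ members. Thus wide components contain at most $\kappa$ centers, and each narrow component contains one. ∎

**Lemma 6.3.** *With probability at least $1-1/n$, we have $|D|\le N\kappa$ after every step.*

*Proof.* If $\kappa=0$, there are no clients. Otherwise, condition on the input to copy $j$, and suppose that its size is at most $N'_{j-1}\kappa$. This holds for $j=1$.

By a Chernoff bound, at most $2p'_jN'_{j-1}\kappa+\Lambda$ input clients have label 0, except with probability $e^{-\Lambda/3}$. A cell with more than $\Lambda/p'_j$ input clients contains one with label 0, except with probability $e^{-\Lambda}$. Such a cell has no head with label 1. Outside these events, the output has size at most
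$$2p'_jN'_{j-1}\kappa+\Lambda+\frac{\Lambda\kappa}{p'_j}\le4\sqrt{\Lambda N'_{j-1}}\,\kappa=N'_j\kappa .$$
For the last copy, $N'_j\le N$. Take a union bound over steps, copies, and cells. ∎

From now on, condition on the entire evolution of $D$, and assume that it satisfies Lemma 6.3. This fixes all groups and their roots. The marks remain independent.

Fix a step $T$. The *predecessor* of a current group is the most recently dissolved group that contained its root, if there is one.

**Lemma 6.4.** *With probability $1-O(\log^{-3}n)$, all predecessors at step $T$ were anchored.*

*Proof.* Fix a *core* of $2^{r^*}$ members in each complete group. At most $2n$ complete groups ever arise, and $p2^{r^*}\ge\Lambda$. So every core contains a marked client, except with probability at most $1/n$.

A marked client that is never evicted forms an anchored singleton each time it starts a group. It therefore suffices to show that no member of a predecessor's core is evicted by step $T$.

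Consider a step with $\kappa>0$, and let $c:=\lfloor\kappa/2\rfloor\ge\max\{5,\kappa/3\}$ be the capacity of the reserve. For any fixed subset of $D$,
$$\Pr[\text{at least $c$ of its members are marked}]\le\Big(\frac{eN\kappa p}{c}\Big)^c\le(\log n)^{-c}. \tag{3}$$

*Recent evictions.* Let $s\le T$ be the last step with $\kappa<\Lambda$, counting the initial state as step 0. By (3) and a union bound, no eviction occurs in steps $s+1,\dots,T$, except with probability at most $1/n$.

*Few earlier clients matter.* Let $Z$ be the set of clients that were created by step $s$ and lie in the core of a predecessor. At most $N\Lambda$ of them belong to $D$ after step $s$. Consider any other $v\in Z$, lying in the core of a predecessor $P$.

- Suppose that $P$ was dissolved by step $s$. The current root whose predecessor is $P$ has been a root ever since that dissolution. So $P$ is determined by one of the roots after step $s$.
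- Suppose that $P$ was dissolved later. Since $v$ has left $D$ by step $s$, its next dissolution discards it. So $P$ is determined by the group that contains $v$ after step $s$.

There are at most $2\Lambda/11$ groups after step $s$. Hence fewer than $\Lambda$ groups $P$ arise in these two cases, and
$$|Z|\le\Lambda(N+2^{r^*})\le3\Lambda^2/p .$$

*Earlier evictions.* Suppose that a client $v$ is evicted at capacity $c$. Then $v$ is marked, and $D$ contains at least $c$ marked clients older than $v$. From the creation of $v$ onward, the set of older members of $D$ only shrinks. Thus the same condition holds at the first step, from its creation onward, that has capacity $c$. That step does not depend on the marks. By (3),
$$\Pr[v\text{ is evicted}]\le p\sum_{c\ge5}(\log n)^{-c}\le2p\log^{-5}n .$$
The set $Z$ does not depend on the marks either. A union bound over it gives failure probability at most $6\Lambda^2\log^{-5}n=O(\log^{-3}n)$. ∎

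### 6.4 Putting Everything Together

*Proof of Theorem 1.4(1).* Lemma 6.2 bounds the number of centers, so it remains to bound the radius at step $T$.

The center of an anchored group is one of its members. It is therefore within distance $2Kr^*$ of all of them. An unanchored group uses the center that its root inherited from its predecessor. If that predecessor was anchored, this center is within distance $3Kr^*$ of all members.

Every member of $D$ belongs to a group. By Lemmas 6.3 and 6.4, with probability $1-O(\log^{-3}n)$ the radius in $H$ is at most
$$100+4\lceil\log\log n\rceil+3Kr^*=O(\log\log n).$$
In the remaining outcomes, the backup gives radius $O(\log n)$. So the expected radius in $H$ is $O(\log\log n)$. Each edge of $H$ joins vertices at distance at most $R_t$ in $G_t$, and the theorem follows. ∎
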